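\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{C_{\max}^{*}}
\newcommand{\PneNP}{\mathsf{P}\neq\mathsf{NP}}

\title{Scheduling with bipartite incompatibility graphs on machines of given speeds: the best approximation ratio up to a constant factor, and exactly for three machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on uniform machines when a bipartite graph specifies pairs of jobs that cannot share a machine. Pikies and Furma\'nczyk proved that no constant approximation ratio is possible in general unless $\mathsf P=\mathsf{NP}$. They asked for the best ratio $\rho(s)$ for a given sequence of speeds $s_1\ge s_2\ge\cdots$, finite or not.

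We determine $\rho(s)$ up to an absolute constant factor for every sequence of at least three speeds. Let $S_i=s_i+s_{i+1}+\cdots$ and $\lambda=\min\{s_1/S_2,\ s_2/S_3,\ s_3/S_4\}$. We give a $(\lambda/2+10)$-approximate algorithm. Under $\PneNP$ we prove that $\rho(s)\ge\lambda/7$, and that $\rho(s)\ge\lambda/2$ for three or four machines, even for unit jobs. If the Unique Games Conjecture is also assumed, then $\rho(s)\ge\lambda/4-2$, and $\rho(s)=(1/2+o(1))\lambda$ as $\lambda\to\infty$ and $s_4/S_4\to0$.

For three machines we answer the question exactly. Under $\PneNP$, $\rho(s)$ is the value of an explicit max-min problem on six jobs, and a scheme achieves $\rho(s)+\epsilon$. The exact value for four or more machines remains open.
\end{abstract}

\section{Introduction}
Suppose that a computing centre works for two competing companies. For reasons of confidentiality, certain tasks of one company must not run on the same server as certain tasks of the other. The servers were bought in different years and have different speeds. New tasks arrive every day, but the servers stay the same. The operator learns little from a theorem saying that scheduling is hopeless for \emph{some} speeds. The useful question is how well one can schedule on \emph{these} servers.

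Formally, we study $Q|G=\textit{bipartite}|C_{\max}$ with the speeds fixed in advance.
\begin{itemize}
\item There are $m\in\{3,4,\ldots,\infty\}$ machines $M_1,M_2,\ldots$ with positive rational speeds $s_1\ge s_2\ge\cdots$. For finite $m$ we put $s_{m+1}=0$. For $m=\infty$ we assume that $s_i$ is computable in time polynomial in $i$.
\item The input is a bipartite graph $G=(J,E)$ with \emph{sides} $L$ and $R$. Each job $v\in J$ has a positive integer length $p_v$, and $p(X)$ denotes the total length of $X\subseteq J$.
\item A \emph{schedule} partitions $J$ into independent sets, one for each machine. The \emph{load} of a machine is the total length of its set. The makespan $C_{\max}$ is the largest ratio of load to speed, and $\opt$ is its minimum.
\end{itemize}
In our example the sides are the companies and the edges are the confidentiality rules. By $\rho(s)$ we denote the infimum of all $r$ for which there is a polynomial time $r$-approximate algorithm for the speeds $s$. Pikies and Furma\'nczyk \cite[Section 6]{PF} asked for a method of calculating $\rho(s)$ under $\PneNP$, and for algorithms achieving it. Put
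\[
S_i=\sum_{j\ge i}s_j,\qquad \lambda_i=\frac{s_i}{S_{i+1}},\qquad \lambda=\min\{\lambda_1,\lambda_2,\lambda_3\},
\]
where $s_i/0=\infty$ and $s_i/\infty=0$. We write $[k]=\{1,\ldots,k\}$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:aux} collects the tools. In Section~\ref{sec:any} we prove that for every $s$
\[
\max\{1,\lambda/7\}\ \le\ \rho(s)\ \le\ \lambda/2+10,
\]
with the lower bound under $\PneNP$. For $m\le4$ the lower bound improves to $\lambda/2$. If the Unique Games Conjecture (UGC) is also assumed, then for every $s$
\[
\frac12\min\Big\{\frac{s_1}{S_2},\frac{s_2}{S_3},\frac{s_3}{s_4+S_4}\Big\}-2\ \le\ \rho(s)\ \le\ \frac12\min\Big\{\frac{s_1}{S_2},\frac{s_2}{S_3},\frac{s_3}{S_4}\Big\}+10 .
\]
Apart from the additive constants, these bounds differ only in whether $s_4$ is counted once or twice. In Section~\ref{sec:three} we compute $\rho(s)$ exactly for $m=3$, under $\PneNP$. The last section lists what remains open.

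Thus only the first three drops in speed matter. For example, under $\PneNP$ the best ratio for the speeds $(k^2,k,1)$ is $k/2+O(1)$. One more slow machine makes it constant: $\rho(k^2,k,1,1)<11$. The same pair of equal machines does not help one position later, since $\rho(k^3,k^2,k,1,1)=\Theta(k)$. The reason is that a minimum cut finds two good independent sets of a bipartite graph at once, whereas finding three is hard.

\section{Related Work}\label{sec:related}
Without incompatibilities, there is a PTAS for uniform machines \cite{HS88} and an FPTAS for a fixed number of unrelated machines \cite{HS76}.

Bodlaender, Jansen and Woeginger \cite{BJW} introduced the model with incompatible jobs. They proved that precoloring extension with three colors is NP-complete for bipartite graphs. They also showed that, under $\PneNP$, $\rho(1,\ldots,1)=2$ for finite $m\ge3$. For different speeds, the algorithms known to us mostly concern unit jobs and restricted graphs. These include cubic graphs on three machines \cite{FK18}, bipartite graphs of degree at most four \cite{FK17,PK}, and complete multipartite graphs \cite{PTK}.

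The closest work is that of Pikies and Furma\'nczyk \cite{PF}. They gave an FPTAS for two machines, which is why we assume $m\ge3$, and a $\sqrt{p(J)}$-approximate algorithm for any speeds. They also excluded the ratio $O(|J|^{1/2-\epsilon})$ under $\PneNP$. Their reduction uses the speeds $49k^2,5k,1$, and all further speeds tend to zero with the size of the instance, so that the further machines are unusable. For fixed speeds every machine can take a constant fraction of the jobs, and so we need gap versions of graph coloring.

We take these from Dinur, Khot, Perkins and Safra \cite{DKPS} and from Bansal and Khot \cite{BK}. The latter result assumes the UGC \cite{Khot}. A proof of the UGC was announced in 2026 \cite{UGT}. We do not rely on it, and we state the assumption wherever it is used.

Several of our ingredients are known. Giving a maximum independent set to the fastest machine appears in \cite{FK17,PF}. Enforcing lists by precolored neighbors is standard, and precoloring extension underlies the reductions of \cite{BJW,PF}. Lemma~\ref{lem:cut} is a tractable case of the minimum cost homomorphism problem \cite{GHRY}. Moving several budgets into the cost of one cut is the usual Lagrangian method; see \cite{HKPS}.

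\section{Some auxiliary observations}\label{sec:aux}
\begin{definition}
An $n$-vertex graph is \emph{$\epsilon$-almost $q$-colorable} if it becomes $q$-colorable after the removal of at most $\epsilon n$ vertices.
\end{definition}

\begin{theorem}[\cite{DKPS}]\label{thm:dkps}
For every $\epsilon>0$ it is NP-hard to distinguish $\epsilon$-almost $3$-colorable $n$-vertex graphs from those with no independent set of size at least $n/8$.
\end{theorem}
In \cite{DKPS} this is proved with any constant above $1/9$ in place of $1/8$.

\begin{theorem}[\cite{BK}]\label{thm:bk}
Assume the UGC. For every $\epsilon>0$ it is NP-hard to distinguish $\epsilon$-almost $2$-colorable $n$-vertex graphs from those with no independent set of size at least $\epsilon n$.
\end{theorem}

\begin{lemma}\label{lem:cut}
Let each vertex of a bipartite graph have a nonnegative, possibly infinite, cost for each of the labels $1,2,*$. A cheapest labeling in which the labels $1$ and $2$ each form an independent set can be found in polynomial time.
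\end{lemma}
The short reduction to minimum cut is recalled in the appendix.

The next lemma says that keeping the two sides apart wastes about one machine.

\begin{lemma}\label{lem:sep}
Let $\theta\ge1$, let $j<m$, and let $Q$ be a set of jobs of positive lengths at most $s_j$. Suppose that for every integer $k$ with $j<k\le m$
\begin{equation}\label{eq:sep}
p(\{v\in Q: p_v>s_{k+1}\})\le\theta\,(s_{j+1}+\cdots+s_k).
\end{equation}
Then $Q$ can be scheduled in polynomial time on $M_j,M_{j+1},\ldots$ with makespan at most $\theta+1$, so that no machine receives jobs from both sides.
\end{lemma}
\begin{proof}
Process the jobs in order of non-increasing length. Each side has at most one open machine. A job goes to the open machine of its side. If there is none, we first open the next unused machine. We close $M_i$ as soon as its load reaches $\theta s_i$.

Suppose that $M_{k+1}$, with $k>j$, is to be opened for a job $v$. At most one of $M_j,\ldots,M_k$ is still open, so the jobs before $v$ have total length at least $\theta(s_{j+1}+\cdots+s_k)$. If $p_v>s_{k+1}$, these jobs together with $v$ violate \eqref{eq:sep}. Hence $p_v\le s_{k+1}$, and in particular $M_{k+1}$ exists.

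So for $i\ne j+1$ all jobs on $M_i$ have length at most $s_i$, and the load is at most $(\theta+1)s_i$. The same bound holds for $M_{j+1}$ if its last job has length at most $s_{j+1}$. Otherwise all its jobs are longer than $s_{j+2}$, and \eqref{eq:sep} with $k=j+1$ bounds its load by $\theta s_{j+1}$.
\end{proof}

\section{Any Number of Machines}\label{sec:any}
\subsection{Inapproximability}
Our reductions use two kinds of components. Blocks encode a coloring problem, and anchors tie the colors to the machines.

Let $H$ be a graph with $n$ vertices and let $q\in\{2,3\}$. We build a bipartite graph $F_q(H)$ whose vertices have lists of colors. The \emph{block} of $h\in V(H)$ contains the vertex $h\in L$ with list $[q]$. For each $i\in[q]$, let $(i,j,k)$ be the triple starting with $i$ among $(1,2,3)$, $(2,1,3)$, $(3,2,1)$. The block also contains
\[
a_i^h\in R\text{ with list }\{i,k\},\qquad b_i^h\in R\text{ with list }\{i,j\},\qquad c_i^h\in L\text{ with list }\{j,k\},
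\]
and the edges $ha_i^h$, $hb_i^h$, $b_i^hc_i^h$. So a block has $3q+1$ vertices. For every $gh\in E(H)$ and $i\in[q]$ we add the edges $a_i^gc_i^h$ and $a_i^hc_i^g$.

\begin{lemma}\label{lem:block}
Let $W\subseteq V(H)$. The subgraph induced by the blocks of $W$ has a proper coloring from the lists if and only if $H[W]$ is $q$-colorable. In this case it has one that uses the color $3$ at most $q|W|$ times.
\end{lemma}
\begin{proof}
If $h$ has color $i$, then $(a_i^h,b_i^h,c_i^h)$ must have the colors $(k,j,k)$. Hence adjacent vertices of $H[W]$ get different colors.

Conversely, take a $q$-coloring of $H[W]$. Color $(a_i^h,b_i^h,c_i^h)$ by $(k,j,k)$ if $h$ has color $i$, and by $(i,i,j)$ otherwise. This coloring is proper. For $q=2$ each block uses the color $3$ twice. For $q=3$ a block uses it once if $h$ has color $3$, and four times otherwise. If the largest color class of $H[W]$ is named $3$, the total is at most $3|W|$.
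\end{proof}

\emph{Anchors of depth $d$} are nonempty sets of new jobs $A_i\subseteq L$ and $B_i\subseteq R$, for $i\in[d]$. We join all of $A_i$ to all of $B_j$ whenever $i\ne j$. If a color $i\in[d]$ is missing from the list of a vertex $v$, we join $v$ to all of $B_i$ if $v\in L$, and to all of $A_i$ if $v\in R$. Putting $A_i\cup B_i$ and the vertices of color $i$ on $M_i$ causes no conflict for any proper coloring from the lists.

\begin{lemma}\label{lem:anchor}
Suppose that in a schedule, for every $i\in[d]$, both $A_i$ and $B_i$ have a job on one of $M_1,\ldots,M_i$. Then, for $i\in[d]$, every vertex of $F_q(H)$ on $M_i$ has $i$ in its list.
\end{lemma}
\begin{proof}
It suffices to show that $M_i$ holds a job of $A_i$ and a job of $B_i$. By induction, this holds for all $j<i$. Then no such $M_j$ can hold a job of $A_i\cup B_i$, and the claim for $i$ follows.
\end{proof}

Given $r$ and $T$, the \emph{standard} anchors $A_i$ and $B_i$ consist of $\lfloor rS_{i+1}T\rfloor+1$ unit jobs each. With them, every schedule of makespan at most $rT$ satisfies the assumption of Lemma~\ref{lem:anchor}.

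To exclude the ratio $r$, we show that $\opt\le T$ for YES instances and $\opt>rT$ for NO instances. We may assume that $r\ge1$, that $S_1<\infty$ and that $n$ is large. The conditions on $r$ are strict, so irrational sums $S_i$ can be replaced by slightly larger rationals.

\begin{theorem}\label{thm:finite}
Assume $\PneNP$. For finite $m$ we have $\rho(s)\ge\frac12\min_{i<m}\lambda_i$, even for unit jobs. In particular, $\rho(s)\ge\lambda/2$ for $m\le4$.
\end{theorem}
\begin{proof}
Let $r<\frac12\min_{i<m}\lambda_i$. We reduce from $3$-colorability. Choose $T=\Theta(n)$ with $2rS_{i+1}T+2+10n\le s_iT$ for all $i\in[m]$. Take $F_3(H)$ with unit jobs and standard anchors of depth $m$. If $H$ is $3$-colorable, then $\opt\le T$. If $\opt\le rT$, then $H$ is $3$-colorable by Lemmas~\ref{lem:anchor} and~\ref{lem:block}.
\end{proof}

For $m\ge5$ this bound can be far below $\lambda$. We now remove the dependence on $\lambda_4,\lambda_5,\ldots$

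\begin{theorem}\label{thm:hard}
Assume $\PneNP$ and let $5\le m\le\infty$.
\begin{itemize}
\item[(a)] $\rho(s)\ge\min\{\lambda_1/2-2,\ \lambda_2/2-2,\ \lambda_3/7\}$, even for unit jobs.
\item[(b)] Under the UGC, $\rho(s)\ge\min\{\lambda_1/2-2,\ \lambda_2/2-2,\ s_3/(2s_4+2S_4)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $r$ be smaller than the claimed bound, and let $\epsilon>0$ be small in terms of $s$ and $r$.
\begin{itemize}
\item For (a), take $H$ from Theorem~\ref{thm:dkps}, put $q=3$, and define $T$ by $rS_4T=3n/5$. Use $F_3(H)$ with unit jobs and standard anchors of depth $3$.
\item For (b), take $H$ from Theorem~\ref{thm:bk}, put $q=2$, and define $T$ by $rS_4T=(1-2\epsilon)n$. Use $F_2(H)$ with unit jobs and anchors of depth $3$. They are standard for $i=1,2$, while each of $A_3,B_3$ is a single job of length $\lfloor rs_4T\rfloor+1$.
\end{itemize}

Let $H$ be a YES instance, so $H[W]$ is $q$-colorable for some $W$ with $|W|\ge(1-\epsilon)n$. Schedule the anchors and the blocks of $W$ on $M_1,M_2,M_3$ according to Lemma~\ref{lem:block}. The load of $M_3$ is at most
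\[
2rS_4T+2+3n=7rS_4T+2\quad\text{in (a)},\qquad 2rs_4T+2+\frac{2rS_4T}{1-2\epsilon}\quad\text{in (b)}.
\]
Both bounds are at most $s_3T$. In particular $qn\le s_3T$, so $F_q(H)$ has $(3q+1)n\le4s_3T$ vertices. Hence for $i=1,2$ the load of $M_i$ is at most $(2r+4)S_{i+1}T+2\le s_iT$. The other blocks contain at most $10\epsilon n\le s_5T$ jobs. Put those of $L$ on $M_4$ and those of $R$ on $M_5$. Thus $\opt\le T$.

Now suppose that some schedule has makespan at most $rT$. Lemma~\ref{lem:anchor} applies, in (b) because the jobs $A_3$ and $B_3$ are too long for $M_4,M_5,\ldots$ At most $rS_4T$ blocks have a job outside $M_1,M_2,M_3$. All other blocks are colored from their lists. By Lemma~\ref{lem:block}, $H$ has an independent set of size at least $(n-rS_4T)/q$. This equals $2n/15>n/8$ in (a) and $\epsilon n$ in (b). So $H$ is not a NO instance.
\end{proof}

If $\lambda_2$ is much larger than $\lambda_3$, then the anchors $A_3,B_3$ are unnecessary.

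\begin{lemma}\label{lem:heavy}
Assume $\PneNP$ and the UGC, and let $5\le m\le\infty$. Then $\rho(s)\ge r$ whenever, for some integer $w\ge1$,
\[
2r+1<\lambda_1,\qquad 2r+2w+2<\lambda_2,\qquad 2r\Big(1+\frac{\lambda_3+1}{w}\Big)<\lambda_3 .
\]
\end{lemma}
The proof is a variant of the previous one and is given in the appendix.

\subsection{The algorithm}
The terms $\lambda_1$ and $\lambda_2$ are matched by simple schedules.

\begin{lemma}\label{lem:simple}
If $\lambda_3\ge1$ and $\lambda<\lambda_3$, then there is a polynomial time $(\lambda/2+4)$-approximate algorithm.
\end{lemma}
\begin{proof}
Scale the lengths so that $\opt=1$; then $p(J)\le S_1$. From $\lambda_3\ge1$ we get $S_3\le2s_3$, $S_2\le3s_2$ and $S_1\le4s_1$. Let $i\in\{1,2\}$ satisfy $\lambda=\lambda_i$.

If $i=1$, let $X=J$. If $i=2$, put an independent set of maximum total length on $M_1$, which takes time at most $4$, and let $X$ be the remaining jobs. In both cases $p(X)\le S_i$. Put the heavier side of $X$ on $M_i$, which takes time at most $4$. Put the lighter side on $M_{i+1}$. Since $\lambda_i\le\lambda_{i+1}$ and $1/\lambda_{i+1}\le2$, this takes time at most
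\[
\frac{S_i}{2s_{i+1}}=\frac12(\lambda_i+1)\Big(1+\frac1{\lambda_{i+1}}\Big)\le\frac{\lambda_i+4}{2}.\qedhere
\]
\end{proof}

For the term $\lambda_3$, we fill $M_1$ and $M_2$ by one minimum cut. We would then like to put the heavier side of the remainder on $M_3$ and the lighter side on the slower machines. Long jobs of the lighter side may prevent this. But then these jobs can stay on $M_3$, and the room saved on the slower machines pays for separating the two sides there.

Let $0<S_4<\infty$, and fix a rational $r$ with $\lambda_3/2+3<r<\lambda_3/2+13/4$. We also fix an index $N$ depending only on $s$. The analysis uses at most three inequalities of the form
\begin{equation}\label{eq:N}
\theta' S_i\le\theta\,(s_i+\cdots+s_N),
\end{equation}
where $\theta'<\theta$ and $i\le m$ depend only on $s$. For finite $m$ they hold with $N=m$. For $m=\infty$ we take $N$ large enough.

The algorithm guesses $T$ with $\opt\le T\le(1+\epsilon)\opt$ and scales the lengths so that $T=1$. As $\max_vp_v/s_1\le\opt\le p(J)/s_2$, there are $O(\log|J|)$ guesses for fixed $s$ and $\epsilon$. A job is \emph{large} if it is longer than $s_N$, and \emph{small} otherwise. Fix an optimal schedule $\mathcal O$. Its large jobs lie on $M_1,\ldots,M_{N-1}$, so their number is bounded in terms of $s$. The algorithm guesses the machine of each large job in $\mathcal O$, which we call its \emph{home}. It tries all guesses and returns the best valid schedule found.

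\begin{algorithm}[ht]
\caption{The cut algorithm, for one guess of $T$ and of the homes}\label{alg:cut}
\begin{algorithmic}[1]
\State Let $K$ be the set of large jobs with home $M_3$. Let $U$ consist of $K$ and of all small jobs with no neighbor in $K$.
\State Consider the partitions $(J_1,J_2,X)$ of $J$ in which, for $i=1,2$, the set $J_i$ is independent and its large jobs are exactly those with home $M_i$. By Lemma~\ref{lem:cut}, find one minimizing
\[
\frac{p(J_1)}{s_1}+\frac{p(J_2)}{s_2}+\frac{p(X\cap U)/2+p(X\setminus U)}{S_4}.
\]
\State Put $J_1$ on $M_1$ and $J_2$ on $M_2$. Name the sides so that $p(X\cap U\cap R)\le p(X\cap U\cap L)$.
\If{$\lambda_3<1$}
\State Take the least $j\ge3$ with $s_j\le8s_{j+1}$. Send home the large jobs with homes $M_3,\ldots,M_{j-1}$. Schedule the rest of $X$ by Lemma~\ref{lem:sep} with $\theta=9$.
\ElsIf{$p(K\cap R)\le(r+1)s_4$}
\State Put $X\cap L$ on $M_3$ and $K\cap R$ on $M_4$. Send home the other large jobs of $X\cap R$. Add its small jobs one by one, each to some $M_i$, $4\le i\le N$, of load below $(r+1)s_i$.
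\Else
\State Put $K\cup(X\cap U\cap L)$ on $M_3$. Take the least $j\ge4$ with $s_j\le(r+1)s_{j+1}$. Send home the large jobs with homes $M_4,\ldots,M_{j-1}$. Schedule the rest of $X$ by Lemma~\ref{lem:sep} with $\theta=r+2$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For the correct guess, Algorithm~\ref{alg:cut} finds a schedule of makespan at most $\max\{10,r+3\}$.
\end{lemma}
\begin{proof}
All jobs that $\mathcal O$ puts on $M_3$ belong to $U$. Hence the partition given by $\mathcal O$ has cost at most $2+(s_3/2+S_4)/S_4=\lambda_3/2+3<r$. So the partition found has cost at most $r$. This remains true if $S_4$ is replaced in the computation by a close enough rational. Thus $M_1$ and $M_2$ finish by time $r$. By the naming of the sides we also have
\begin{equation}\label{eq:X}
p\big(X\setminus(U\cap L)\big)\le rS_4,\qquad p(X)\le2rS_4\le s_3+\tfrac{13}{2}S_4 .
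\end{equation}

In both calls of Lemma~\ref{lem:sep} we have $s_j\le(\theta-1)s_{j+1}$, and $Q$ consists of small jobs and of large jobs with homes $M_j,M_{j+1},\ldots$ So no job of $Q$ is longer than $s_j$. For $j<k<N$, the jobs of $Q$ longer than $s_{k+1}$ are large and have homes among $M_j,\ldots,M_k$. Their total length is at most
\begin{equation}\label{eq:prefix}
s_j+\cdots+s_k\le\theta\,(s_{j+1}+\cdots+s_k).
\end{equation}
For $k\ge N$, condition \eqref{eq:sep} follows from \eqref{eq:N} once we show that $p(Q)\le\theta'S_{j+1}$ for a fixed $\theta'<\theta$. We now consider the three branches.
\begin{itemize}
\item Let $\lambda_3<1$, that is, $s_3<S_4$. The index $j$ exists, since otherwise $S_4\le s_3(1/8+1/8^2+\cdots)=s_3/7$. The same series gives $s_4+\cdots+s_j\le s_3/7$, so $S_{j+1}\ge\frac67S_4$. By \eqref{eq:X}, $p(Q)\le\frac{15}2S_4\le\frac{35}{4}S_{j+1}$. As $35/4<9$, Lemma~\ref{lem:sep} gives makespan at most $10$.

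\item Let $\lambda_3\ge1$ and $p(K\cap R)\le(r+1)s_4$. Each of $M_3,M_4,\ldots$ gets jobs from one side only. By \eqref{eq:X}, $M_3$ finishes by time $15/2$. By \eqref{eq:X} and \eqref{eq:N}, $p(X\cap R)\le rS_4\le(r+1)(s_4+\cdots+s_N)$, so every small job finds a machine. The large jobs give each $M_i$, $i\ge4$, a load of at most $(r+2)s_i$. Adding a small job preserves this bound.

\item Let $\lambda_3\ge1$ and $p(K\cap R)>(r+1)s_4$. The set on $M_3$ is independent, because $K$ is independent and the small jobs in it lie in $L$ and have no neighbor in $K$. Again $M_3$ finishes by time $15/2$. By \eqref{eq:X}, the other jobs of $X$ have total length less than
\[
rS_4-(r+1)s_4=(r+1)S_5-S_4 .
\]
In particular $(r+1)S_5>S_4$, so the index $j$ exists. By its minimality, $(r+1)(s_5+\cdots+s_j)\le S_4$. Therefore $p(Q)\le(r+1)S_{j+1}$, and Lemma~\ref{lem:sep} gives makespan at most $r+3$.\qedhere
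\end{itemize}
\end{proof}

\begin{theorem}\label{thm:upper}
For every sequence $s$ there is a polynomial time $(\lambda/2+10)$-approximate algorithm.
\end{theorem}
\begin{proof}
Let $S_1<\infty$, so that $\lambda>0$. If Lemma~\ref{lem:simple} does not apply, then $m\ge4$, and $\lambda_3<1$ or $\lambda_3=\lambda$. In both cases $\max\{10,r+3\}<\lambda/2+10$. So Lemma~\ref{lem:alg} gives the claim when $\epsilon$ is small enough.

If $S_1=\infty$, no cut is needed. There is an index $j$ with $s_j\le2s_{j+1}$, and an $N>j$ with $s_1+\cdots+s_j\le2(s_{j+1}+\cdots+s_N)$. Guess $T$ and the homes as before. Send home the large jobs with homes $M_1,\ldots,M_{j-1}$, and apply Lemma~\ref{lem:sep} with $\theta=3$ to all other jobs. For $k<N$, condition \eqref{eq:sep} follows as in \eqref{eq:prefix}. For $k\ge N$, the jobs longer than $s_{k+1}$ lie on $M_1,\ldots,M_k$ in $\mathcal O$, and $s_1+\cdots+s_k\le3(s_{j+1}+\cdots+s_k)$. The ratio is at most $4(1+\epsilon)$.
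\end{proof}

For finite $m$, the running time is a function of $s$ times a polynomial whose degree does not depend on $s$. We can now combine the bounds.

\begin{corollary}
Assume $\PneNP$. For every $s$ we have $\lambda/7\le\rho(s)\le\lambda/2+10$. Moreover, $\rho(s)\ge\lambda/2-2$ if $m\le4$ or $\lambda_3\ge7\lambda/2$.

Assume also the UGC. Then $\rho(s)\ge\lambda/4-2$ for every $s$, and $\rho(s)\ge\lambda/2-2$ if $\lambda_3\ge2\lambda$. Moreover, $\rho(s)=(1/2+o(1))\lambda$ along every family of sequences with $\lambda\to\infty$ in which $s_4/S_4\to0$ or $\lambda_3/\lambda_2\to0$.
\end{corollary}
\begin{proof}
The bound $\lambda/7$ is trivial for $\lambda\le7$, and $\lambda/2-2\ge\lambda/7$ otherwise. The case $\lambda_3/\lambda_2\to0$ uses Lemma~\ref{lem:heavy} with $w=\lfloor\lambda_2/4\rfloor$. Everything else follows directly from Theorems~\ref{thm:finite}, \ref{thm:hard} and~\ref{thm:upper}.
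\end{proof}

\section{Three Machines}\label{sec:three}
We first define a lower bound for any finite $m$, and then show that it is attained for $m=3$.

\begin{definition}
Let $0\le y_i\le s_i$ for $i\in[m]$. The \emph{crown} of $y$ has left jobs $u_i$ of length $y_i$ and right jobs $v_i$ of length $z_i=s_i-y_i$. The jobs $u_i$ and $v_j$ are adjacent if and only if $i\ne j$. Zero lengths are allowed. A schedule of the crown is \emph{folded} if some two left jobs share a machine and some two right jobs share a machine. We put
\[
\Gamma(s)=\max_{y}\ \min\{C_{\max}(\sigma):\sigma\text{ is a folded schedule of the crown of }y\}.
\]
\end{definition}

Every crown has optimal makespan $1$, so $\Gamma(s)\ge1$. To compute $\Gamma(s)$, select one machine for each folded schedule, and maximize over $y$ the smallest finishing time of the selected machines. This is a linear program, and $\Gamma(s)$ is the largest value over the finitely many selections. Hence $\Gamma(s)$ is rational, exactly computable, and attained at a rational $y$.

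\begin{lemma}\label{lem:crown}
Assume $\PneNP$. For finite $m$ we have $\rho(s)\ge\Gamma(s)$.
\end{lemma}
\begin{proof}
We reduce from $3$-colorability of an $n$-vertex graph $H$. Let $T=n^2$. Take the crown of a maximizing $y$, with lengths $\lfloor y_iT\rfloor+1$ and $\lfloor z_iT\rfloor+1$. Add two copies of $F_3(H)$, each with its own one-element anchors of depth $m$. In the first copy let $A_i=\{u_i\}$, and in the second let $B_i=\{v_i\}$. All other jobs are new and have unit length. If $H$ is $3$-colorable, then $\opt\le T+O(n)$.

Suppose that a schedule puts $u_1,\ldots,u_m$ on distinct machines. Call the machine of $u_i$ color $i$. In the first copy $B_i$ must have color $i$, so this copy is colored from its lists and $H$ is $3$-colorable. The same holds for $v_1,\ldots,v_m$ and the second copy. Thus, if $H$ is not $3$-colorable, every schedule folds the crown, and $\opt\ge\Gamma(s)T$.
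\end{proof}

\begin{algorithm}[ht]
\caption{A scheme for three machines}\label{alg:three}
\begin{algorithmic}[1]
\State Call a job large if it is longer than $\epsilon s_3\,p(J)/S_1$, and small otherwise.
\State For every independent set $K$ of large jobs, find an independent set $I_K$ of maximum total length whose set of large jobs is $K$.
\State In every possible way, allot to each machine one of the sets $L$, $R$, $I_K$. If the three sets cover $J$, run the FPTAS for $R3||C_{\max}$ \cite{HS76}, allowing on each machine only the jobs of its set.
\State \Return the best schedule found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
For $m=3$ and fixed $\epsilon>0$, Algorithm~\ref{alg:three} runs in polynomial time and is $(1+\epsilon)(\Gamma(s)+3\epsilon)$-approximate. Hence $\rho(s)=\Gamma(s)$ under $\PneNP$.
\end{theorem}
\begin{proof}
There are fewer than $S_1/(\epsilon s_3)$ large jobs, and each $I_K$ can be found by Lemma~\ref{lem:cut}. This bounds the running time.

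Scale the lengths so that $\opt=1$, and put $r=\Gamma(s)$. Small jobs have length at most $\epsilon s_3$. Call an assignment \emph{good} if it respects one of the allotments and has makespan at most $r$, where small jobs may be split between machines. It suffices to prove that a good assignment exists. Indeed, fix its allotment and the positions of its large jobs. A vertex of the resulting polytope splits at most three jobs, as there are only three load constraints (cf.\ \cite{LST}). Rounding them gives makespan at most $r+3\epsilon$.

Suppose that there is no good assignment. Fix an optimal schedule. For the analysis, add isolated small jobs so that each $M_k$ has load exactly $s_k$. We include them in $L$ and in every $I_K$. There is still no good assignment, and now $p(L)+p(R)=S_1$.

Let $K_k$ be the set of large jobs on $M_k$, and put $\alpha_k=p(K_k\cap L)$ and $\beta_k=p(K_k\cap R)$. We have $p(I_{K_k})\ge s_k$. Splitting a small job if necessary, choose a part $I'_k$ of $I_{K_k}$ that contains $K_k$ and has length exactly $s_k$. Let $x_k$ be the length of its left part, and let $t_k=p(L)-x_k$. As $I'_k$ contains no other large jobs,
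\begin{equation}\label{eq:range}
\alpha_k\le x_k\le s_k-\beta_k,\qquad \sum_{i\ne k}\alpha_i\le t_k\le\sum_{i\ne k}(s_i-\beta_i).
\end{equation}

We say that some jobs \emph{fit} on a set of machines if these machines can process them within time $r$. Small jobs may be split here, but jobs of a crown may not. A side fits on a set of machines if and only if its large jobs fit there and its length is at most $r$ times their total speed. Since there is no good assignment, we have the following.
\begin{itemize}
\item[(F1)] If one side fits on one machine, then the other side does not fit on the other two.
\end{itemize}

Consider a folded schedule of a crown. It has \emph{type $0$} if no machine holds jobs of both sides. Otherwise, for some $k$, one machine holds exactly $u_k$ and $v_k$, another holds the two other left jobs, and the third holds the two other right jobs. Then it has \emph{type $k$}. If $\sum_{i\ne k}y_i=t_k$, these three loads equal the lengths of $I'_k$, of the rest of $L$ and of the rest of $R$. This gives the second fact.
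\begin{itemize}
\item[(F2)] A crown with $\sum_{i\ne k}y_i=t_k$ has no schedule of type $k$ with makespan at most $r$.
\end{itemize}
By the definition of $r$, every crown has a folded schedule of makespan at most $r$. We apply this to four crowns.

\emph{Step 1.} Take $y=(s_1,s_2,s_3)$. Its left jobs fit on two machines, hence on $\{M_1,M_2\}$. The optimal schedule divides each side of $G$ into parts of lengths at most $s_1,s_2,s_3$. So each side fits on $\{M_1,M_2\}$. With (F1) we obtain
\begin{equation}\label{eq:one}
S_1\le r(s_1+s_2),\qquad p(L),\,p(R)>rs_3 .
\end{equation}
We also have
\begin{equation}\label{eq:alt}
s_1+s_3\le rs_1,\qquad\text{or}\qquad s_1\le rs_2\ \text{ and }\ s_2+s_3\le rs_1 .
\end{equation}
Indeed, the first alternative holds if $u_1$ shares its machine with another left job. It also holds if $u_1$ is the only left job on $M_1$, since then $r\ge1+s_3/s_2\ge1+s_3/s_1$. If $u_1$ is the only left job on $M_2$, the second alternative holds.

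\emph{Step 2.} We claim that $S_1\le r(s_1+2s_3)$. Suppose not; then $s_2+s_3>2rs_3$. Take $z_3=s_3$ and $z_1=z_2=(r-1)s_3+\eta$ for a small $\eta>0$. Then $y_1\ge y_2>rs_3$ and $y_1+y_2>rs_1$. So within time $r$ the jobs $u_1,u_2$ must occupy $M_1$ and $M_2$, one each. The job $v_3$ is adjacent to both and goes to $M_3$, which leaves no room there for $v_1$ or $v_2$. Hence $v_1$ joins $u_1$ and $v_2$ joins $u_2$. The schedule is not folded, a contradiction. The claim and \eqref{eq:one} give
\begin{equation}\label{eq:two}
p(L),\,p(R)<r(s_1+s_3).
\end{equation}

\emph{Step 3.} We claim that each side fits on $\{M_1,M_3\}$. By symmetry, suppose that $L$ does not. By \eqref{eq:two}, its large jobs do not fit there. Consider the intervals
\[
[\alpha_3,s_3],\qquad [t_1-s_2,\ t_1-\alpha_2],\qquad [t_2-s_1,\ t_2-\alpha_1].
\]
By \eqref{eq:range}, the first meets each of the others, and the last two both contain $t_1-x_2=t_2-x_1$. So all three have a common point $y_3$. Put $y_2=t_1-y_3$ and $y_1=t_2-y_3$. Then $\alpha_k\le y_k\le s_k$ for all $k$. Hence the left jobs of this crown fit neither on $\{M_1,M_3\}$ nor on $\{M_2,M_3\}$.

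Take a folded schedule of this crown with makespan at most $r$. By (F2), it does not have type $1$ or $2$. Type $3$ would give $y_1+y_2\le rs_1$, and the left jobs would fit on $\{M_1,M_3\}$. So it has type $0$, the left jobs use both $M_1$ and $M_2$, and all right jobs fit on $M_3$. Let $k=2$ if the first alternative of \eqref{eq:alt} holds, and $k=1$ otherwise. Put $u_k,v_k$ on $M_2$, the other left jobs on $M_1$, and the other right jobs on $M_3$. This schedule has type $k$ and makespan at most $r$, contrary to (F2).

\emph{Step 4.} By Step 3 and (F1), $p(L),p(R)>rs_2$. By \eqref{eq:one}, each side then fits on $M_1$. By (F1) again, neither side fits on $\{M_2,M_3\}$. Using \eqref{eq:range}, choose $y$ with $y_1=x_1$, $y_2+y_3=t_1$ and $\alpha_k\le y_k\le s_k-\beta_k$ for all $k$. The sides of this crown have lengths $p(L)$ and $p(R)$, and $y_k\ge\alpha_k$, $z_k\ge\beta_k$. So neither side of the crown fits on $\{M_2,M_3\}$.

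In a folded schedule of makespan at most $r$, the machine $M_1$ therefore holds a pair $u_k,v_k$. By (F2), $k\in\{2,3\}$. The machine $M_{5-k}$ holds two jobs of one side. The third job of that side has length at most $s_k$ and fits on $M_k$. So this side fits on $\{M_2,M_3\}$, the final contradiction.

The equality $\rho(s)=\Gamma(s)$ now follows from Lemma~\ref{lem:crown}.
\end{proof}

For some examples, put $u_1,v_1$ on $M_1$, the heavier side of the remaining jobs on $M_2$, and the lighter side on $M_3$. This gives $\Gamma(s)\le(s_2+s_3)/\min\{s_2,2s_3\}$. The bound is attained in the following cases.
\begin{itemize}
\item $\Gamma(1,1,1)=2$, at $y=(1,1,1)$. This is the value found in \cite{BJW}.
\item $\Gamma(4,2,1)=3/2$, at $y=(1,2,1)$.
\item $\Gamma(s)=(s_2+s_3)/(2s_3)$ if $s_2\ge2s_3$ and $s_1\ge s_2(s_2+s_3)/s_3$, at $y=s/2$.
\end{itemize}

\section{Open Problems}
We have not found the exact value of $\rho(s)$ for $m\ge4$. For five machines it is not $\Gamma(s)$ in general, unless $\mathsf P=\mathsf{NP}$. Indeed, for $s=(k^3,k^2,k,1,1)$ every crown can be folded on the last two machines, so $\Gamma(s)\le2$, while $\rho(s)=\Theta(k)$. We do not know whether $\rho(s)=\Gamma(s)$ for four machines.

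Under $\PneNP$ and the UGC, the leading constant is undetermined only when $\lambda_2$ and $\lambda_3$ are both of order $\lambda$ and $s_4$ is a constant fraction of $S_4$. There it lies between $1/4$ and $1/2$. Finally, Lemma~\ref{lem:crown} uses long jobs, so the exact ratio for unit jobs is open even for three machines.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:cut}}
Replace the infinite costs by a number exceeding the sum of all finite ones. Encode the label of $v$ by $\varphi(v)\in\{0,1,2\}$. On $L$ the labels $1,*,2$ become $0,1,2$, and on $R$ they become $2,1,0$. A labeling is feasible if and only if $|\varphi(u)-\varphi(v)|\le1$ for every edge $uv$.

Introduce Boolean variables $\xi_{v,1}$ and $\xi_{v,2}$, meaning $\varphi(v)\ge1$ and $\varphi(v)\ge2$. The constraints are $\xi_{v,2}\Rightarrow\xi_{v,1}$ for every $v$, and $\xi_{u,2}\Rightarrow\xi_{v,1}$ for every ordered pair of adjacent vertices $u,v$. The cost is an affine function of the variables. This is a minimum weight closure problem, which is solved by one minimum cut \cite{Picard}.\qed

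\subsection*{Proof of Lemma~\ref{lem:heavy}}
Take $H$ from Theorem~\ref{thm:bk}, with $\epsilon$ small in terms of $s$, $r$ and $w$. Put $T=2n/s_3$. Use $F_2(H)$ with standard anchors of depth $2$. The vertices $h,b_1^h,b_2^h$, which are those with list $\{1,2\}$, are \emph{heavy} and have length $w$. All other vertices have length $1$ and have the color $3$ in their lists. The total length of the blocks is
\[
(3w+4)n\le(2w+2)S_3T\le S_2T .
\]

For a YES instance, use the schedule from the proof of Theorem~\ref{thm:hard}. The loads of $M_1$, $M_2$ and $M_3$ are at most $(2r+1)S_2T+2$, $(2r+2w+2)S_3T+2$ and $2n$, respectively. The loads of $M_4$ and $M_5$ are at most $(3w+4)\epsilon n$. Hence $\opt\le T$.

Now take a schedule of makespan at most $rT$. Discard every block that has a heavy job outside $M_1,M_2$, or any job outside $M_1,M_2,M_3$. The number of discarded blocks is at most
\[
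rT\Big(\frac{S_3}{w}+S_4\Big)=\frac{2r}{\lambda_3}\Big(\frac{\lambda_3+1}{w}+1\Big)n\le(1-2\epsilon)n .
\]
By Lemma~\ref{lem:anchor}, the other blocks are colored from their lists. By Lemma~\ref{lem:block}, $H$ has an independent set of size at least $\epsilon n$, so it is not a NO instance.\qed

\end{document}
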